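# Limits of Visual Chunking: A Sharp Trade-off Between Local Regression Targets and Expected IoU

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a single uncertain object can be covered by regions grown from per-superpixel predictions, as in visual chunking. Let $v$ be the best expected intersection over union (IoU) of any union of superpixels in an $n$-pixel image. We assume exact regression and allow any distribution of the object. The regression targets are *local*: they depend only on a superpixel's overlap with the object and on the two areas. Sorting by one such target, the overlap ratio divided by the square root of the object's area, yields a region of expected IoU at least $v^{3/2}/16$. We prove that no bounded number of local targets improves the exponent $3/2$, even if the predictions are decoded arbitrarily into $2^{\sqrt n}$ candidates and the best is chosen in hindsight. For fixed $0<\lambda<1/2$, a guarantee of order $v^{1+\lambda}$ takes $\Theta((1/\lambda-2)\log\log n)$ local targets. A guarantee of order $v$ takes $\Theta(\log n)$.

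## I. Introduction

A region-based detector can only be as good as its pool of candidate regions. The visual chunking system of Rhinehart, Zhou, Hebert and Bagnell [1] fills this pool with *chunks*, which are arbitrary unions of superpixels. For a single object, its grower has two steps:

1. regress, for every superpixel, the fraction of it that lies in the object;
2. sort the superpixels by the prediction and keep every prefix.

With the true fractions, some prefix is an optimal chunk [1, Theorem 2]. The accompanying error bound assumes that the predictions are close to those fractions. If the image does not determine the object, this assumption can fail however well the regressor is trained.

For example, suppose that with probability just below $1/2$ the object is a small region $H$. Otherwise it is a much larger region $F$, together with a still larger, sparse and unpredictable set of pixels. A perfect regressor ranks $F$ before $H$. No prefix then fits either outcome, although $H$ alone has expected IoU close to $1/2$.

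We ask how far the grower can be improved by changing the regression target, adding targets, or replacing the sort by any other procedure. We answer this for targets that depend on overlap and areas. In the table, $v$ is the best expected IoU of a chunk, and $n\to\infty$ with $\lambda$ fixed.

| Guarantee for every distribution | Local targets necessary and sufficient |
|---|---|
| $v^{3/2}/16$ | $1$ |
| $v^{1+\lambda}/16$, for $0<\lambda<1/2$ | $\Theta((1/\lambda-2)\log\log n)$ |
| $v/16$ | $\Theta(\log n)$ |

Each upper bound runs the original sort once per target. The lower bounds allow unlimited computation and $2^{\sqrt n}$ candidates. Thus sorting is optimal up to a constant factor in the number of targets.

## II. Related Work

Ranking by marginal probability is optimal for the F-measure [2], and for Dice and IoU [3], when labels are conditionally independent. Wang and Dai [4] develop an approximate rule under spatially localized dependence. We make no assumption on dependence.

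For arbitrary distributions, Waegeman et al. [5] show that rules based on marginals can have large regret. They maximize the expected F-measure exactly from $n$ size-weighted marginals per label. Our $O(\log n)$ upper bound is essentially their rule with rounded sizes, and our contribution in that regime is the matching lower bound.

Closest to our single-target rule, De Waele et al. [6] prove that sorting by marginals weighted with the inverse square root of the set size maximizes expected cosine similarity. IoU lies between the cosine and its square, so their theorem and Jensen's inequality give an IoU guarantee of $v^2$. We show that the same ordering attains exponent $3/2$, and that this exponent is optimal.

Another line of work bounds the dimension of calibrated convex surrogates [7]. Zhang proves that exact calibration requires quadratic dimension for the F-measure [8] and exponential dimension for IoU [9]. He also obtains additive IoU approximations from MinHash features [9]. Those lower bounds cover more general surrogates than our targets, but concern exact optimality. Ours hold for very coarse approximation and long candidate lists.

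Our $\log\log n$ lower bound sums the excess in a triangle-type inequality over many scales. This idea comes from coarse and quantitative differentiation [10], [11]. We apply it to a log-determinant built from the targets.

## III. Approach

The analysis has two parts:

- **Growing** a good chunk from a target whose size weighting has a peak at the area of the optimal chunk.
- **Hiding** a good chunk when no linear combination of the targets has such a peak.

All logarithms are base 2 unless written $\ln$, and $N=\log n$. Constants in $O$, $\Omega$ and $\Theta$ are absolute. The threshold for "large $n$" may depend on $\kappa$ and $\lambda$.

### A. Objective function and local generators

An *instance* consists of a partition $\mathcal S$ of $n$ pixels into superpixels and a distribution $\mu$ on nonempty pixel sets. We view $\mu$ as the law of the object $g$ given the image. For a chunk $c$ and a superpixel $s$, put

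$$
R(c,g)=\frac{|c\cap g|}{|c\cup g|},\qquad 
\alpha_s=\frac{|s\cap g|}{|s|},\qquad 
v=\max_c\mathbb E\,R(c,g).
$$

The whole image is a chunk, so $v\ge1/n$.

A *local target* is any real function $\varphi(\alpha_s,|s|,|g|)$, which may depend on $n$. Its prediction at $s$ is $\mathbb E\,\varphi(\alpha_s,|s|,|g|)$, the output of exact least-squares regression. Examples are the target $\alpha_s$ of [1], the IoU of $s$ with $g$, and the weighted marginals of [5], [6].

A *$d$-target generator* consists of $d$ local targets and a possibly randomized rule. The rule receives $\mathcal S$, all $d|\mathcal S|$ predictions, and the law of $|g|$. It returns a set $C$ of at most $2^{\sqrt n}$ chunks. Its *score* is

$$
\mathbb E\max_{c\in C}R(c,g).
$$

With one object, the list metric of [1] is the largest IoU in the list. The score therefore bounds the performance of every list predictor that selects from $C$.

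A generator is *$(\kappa,\lambda)$-accurate* if its score is at least $\kappa v^{1+\lambda}$ on every $n$-pixel instance. Let $d^*(n,\kappa,\lambda)$ be the least positive $d$ for which such a generator exists.

### B. Growing with a single target

Call a $\frac12$-Lipschitz function $h:\mathbb R\to\mathbb R$ a *tilt*. All our upper bounds use the following reweighting of the grower in [1].

> **Algorithm 1: Size-Weighted Chunk Growing**
>
> **Input:** superpixels $\mathcal S$ and tilts $h_1,\dots,h_d$.
>
> For each $i$, sort $\mathcal S$ by decreasing $\mathbb E\big[\alpha_s\,|g|^{-1/2}\,2^{h_i(\log|g|)}\big]$, breaking ties arbitrarily.
>
> **Output:** the at most $d|\mathcal S|$ chunks formed by prefixes of these orders.

**Theorem 1.**

*(a) On every instance, Algorithm 1 with the single tilt $h=0$ outputs a chunk $c$ with $\mathbb E\,R(c,g)\ge v^{3/2}/16$.*

*(b) Let $n$ be large, and let $p=4^{-\ell}$ for an integer $1\le\ell\le N/40$. Every one-target generator has an instance with $v\ge p/2$ on which its score is at most $3p^{3/2}$.*

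All proofs are in the appendix. The chunk in (a) does not depend on the realized object, so an exact regressor of chunk IoU can select one at least as good. This also holds in the next theorem.

### C. Growing with multiple targets

To improve the exponent, we need a tilt that peaks at the logarithm of the optimal chunk's area, with width about $\log(1/v)$. Neither quantity is known when the targets are chosen. There are about $\log\log n$ widths up to factors of two, and periodic tilts cover all positions. When $\lambda$ is close to $1/2$ the peaks may be shallow, and many widths can share one tilt.

**Theorem 2.** *Let $n$ be large.*

*(a) For $0<\lambda<1/2$, there are $O((1/\lambda-2)\log\log n)$ tilts with which Algorithm 1 outputs, on every instance, a chunk of expected IoU at least $v^{1+\lambda}/16$.*

*(b) For $0<\kappa\le1/16$, there are $O(\log n/\log(1/\kappa))$ tilts with which it outputs, on every instance, a chunk of expected IoU at least $\kappa v$.*

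### D. Hiding an object from multiple targets

Our hard instances plant a set $H$ inside a larger set $D$. We add outcomes of other sizes until all pixels of $D$ receive the same predictions, and we make these outcomes hard to cover. To prevent this construction, the targets must distinguish object areas at every position and every width. A log-determinant argument shows that the costs of the different widths add up.

**Theorem 3.** *Fix $0<\kappa\le1/16$ and $0\le\lambda<1/2$. For large $n$, every $(\kappa,\lambda)$-accurate $d$-target generator satisfies*

$$
d=\begin{cases}
\Omega\big((1/\lambda-2)\log\log n\big),&\lambda>0,\\
\Omega\big(\log n/\log(1/\kappa)\big),&\lambda=0.
\end{cases}
$$

**Corollary 1.** *For fixed $0<\kappa\le1/16$ and $\lambda\ge0$, and large $n$,*

$$
d^*(n,\kappa,\lambda)=\begin{cases}
1,&\lambda\ge1/2,\\
\Theta\big((1/\lambda-2)\log\log n\big),&0<\lambda<1/2,\\
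\Theta\big(\log n/\log(1/\kappa)\big),&\lambda=0.
\end{cases}
$$

*The same holds for the Dice score (F-measure) when $\kappa\le1/48$.*

## IV. Conclusion

We have determined, up to constant factors, how many local targets single-object chunk growing needs for each exponent of accuracy. One reweighted target attains exponent $3/2$. Every smaller exponent requires a number of targets that grows with the image.

These are asymptotic, worst-case results. The hard objects are scattered pixel sets, so shape assumptions may permit better bounds. Targets that depend on a seed, on geometry, or on hashes of the object also lie outside our model. Whether the seeded grower of [1] can pass the barrier remains open.

## References

[1] N. Rhinehart, J. Zhou, M. Hebert, and J. A. Bagnell, "Visual chunking: A list prediction framework for region-based object detection," arXiv:1410.7376, 2014.

[2] D. D. Lewis, "Evaluating and optimizing autonomous text classification systems," *SIGIR*, 1995.

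[3] B. Dai and C. Li, "RankSEG: A consistent ranking-based framework for segmentation," *JMLR*, 2023.

[4] Z. Wang and B. Dai, "On the relaxation of conditional independence assumption for image segmentation," arXiv:2609.38930, 2026.

[5] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier, "On the Bayes-optimality of F-measure maximizers," *JMLR*, 2014.

[6] G. De Waele, M. Wydmuch, K. Dembczyński, W. Kotłowski, and W. Waegeman, "On objective mismatch in molecular retrieval from tandem mass spectrometry," arXiv:2602.16507, 2026.

[7] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *JMLR*, 2016.

[8] M. Zhang, "Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss," arXiv:2608.08399, 2026.

[9] M. Zhang, "Exponential convex calibration dimension for the multi-label Jaccard measure," arXiv:2608.13549, 2026.

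[10] A. Eskin, D. Fisher, and K. Whyte, "Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs," *Ann. of Math.*, vol. 176, 2012.

[11] J. Azzam and R. Schul, "A quantitative metric differentiation theorem," *Proc. Amer. Math. Soc.*, vol. 142, 2014.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## V. Appendix

### A. Growing and hiding lemmas

One function governs both the upper and the lower bounds. Given $L,\ell\ge0$, put $p=2^{-L}$, $M=2^\ell$, and

$$
\psi(x)=\max\{\,p,\ pM/x,\ \min(M,M^2/x)\,\}.
$$

The points $p\le M\le M^2/p$ cut $(0,\infty)$ into four intervals. On them $\psi$ equals $pM/x$, $M$, $M^2/x$ and $p$, respectively. Checking each interval gives

$$
2^{\delta/2}\psi(2^\delta)=2^{\omega(\delta)},\qquad
\omega(\delta)=\ell-\frac L2+\frac12\min\{|\delta+L|,\ |\delta-L-2\ell|\}. \tag{1}
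$$

**Lemma 1 (growing).** *Let $c^*$ attain $v$. Put $t=\log|c^*|$ and $L=\log(4/v)$, and let $\ell\ge0$. Suppose a tilt $h$ satisfies*

$$
\max\{h(t-L),\ h(t+L+2\ell)\}\le h(t)-L/2+\ell. \tag{2}
$$

*Then a prefix of its order in Algorithm 1 has expected IoU at least $v/(8\cdot2^\ell)$.*

*Proof.* Let $k=|c^*|$ and $U(m)=(m/k)^{-1/2}2^{h(\log m)-h(t)}$. The Lipschitz condition gives $U(m)\ge\min(1,k/m)$. Together with (2), it also gives $h(t+\delta)-h(t)\le\omega(\delta)$ for all $\delta$. Hence $U(m)\le\psi(m/k)$ by (1).

The order sorts by $\theta_s=\mathbb E[\alpha_sU(|g|)]$. Every chunk $c$ satisfies

$$
\sum_{s\subseteq c}|s|\theta_s=\mathbb E\big[|c\cap g|\,U(|g|)\big].
$$

Let $P$ be the prefix consisting of all superpixels with $\theta_s\ge v/2$, and put $X=|P|/k$. Since $|c^*\cup g|\ge\max(k,|g|)$ and $|P\cup g|\le(1+X)\max(k,|g|)$,

$$
R(c^*,g)\le(1+X)R(P,g)+\frac{|(c^*\setminus P)\cap g|\,U(|g|)}{k}.
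$$

The last term has expectation at most $v/2$. If $X\le M$, it follows that $\mathbb E\,R(P,g)\ge v/(4M)$.

Suppose $X>M$. Write $m=|g|$, $x=m/k$ and $y=|P\cap g|$. Then $yp\le pXk$ and $ypM/x\le pMk\le pXk$. Moreover,

$$
y\min(M,M^2/x)=\frac{yM^2k}{\max(Mk,m)}
\le\frac{yMXk}{\max(Xk,m)}\le2MXk\,R(P,g).
$$

By the definition of $P$,

$$
Xkv/2\le\mathbb E[y\,\psi(x)]\le Xk\big(p+2M\,\mathbb E\,R(P,g)\big).
$$

As $p=v/4$, this gives $\mathbb E\,R(P,g)\ge v/(8M)$. ∎

In the lower bounds, every superpixel is a single pixel. Collect the $d$ targets of a generator in a vector $\varphi$, and put $w(m)=\varphi(1,1,m)-\varphi(0,1,m)$. The prediction at pixel $s$ is

$$
\mathbb E\,\varphi(0,1,|g|)+\mathbb E\big[\mathbf 1_{s\in g}\,w(|g|)\big]. \tag{3}
$$

Let $I=\mathbb Z\cap[5N/8,7N/8]$, and set $V_j=2^{j/2}w(2^j)\in\mathbb R^d$ for $j\in I$.

**Lemma 2 (hiding).** *Let $n\ge256$, $t\in I$ and $L\ge0$. Let $\ell\ge1$ be an integer with $2^{t+\ell}\le n/2$. Suppose that*

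$$
V_t=\sum_{j\in I}\beta_jV_j,\qquad \sum_{j\in I}|\beta_j|\,2^{\omega(j-t)}\le1. \tag{4}
$$

*Then there is an instance with $v\ge p/2$ on which the score is at most $2p/M+5n^{-1/8}$.*

*Proof.* Put $k=2^t$, $x_j=2^{j-t}$ and $\xi_j=\beta_j\sqrt{x_j}$. By (1) and (4),

$$
w(k)=\sum_j\xi_jw(2^j),\qquad \sum_j|\xi_j|\psi(x_j)\le1.
$$

*The instance.* Fix a set $D$ of $Mk$ pixels. For $F\subseteq D$, an object of *type* $(F,\nu,m)$ is the union of a uniform $\nu$-subset of $F$ and an independent uniform $(m-\nu)$-subset of the complement of $D$. We only use areas $m\le n^{7/8}\le n/2$, so these subsets exist.

For each $k$-subset $H$ of $D$, let $\mu_H$ be the following mixture.

- With probability $p/2$, use type $(H,k,k)$, so that $g=H$.
- For each $j$ with $\xi_j\ne0$, let $F_j=D\setminus H$ if $\xi_j>0$, and $F_j=H$ otherwise. Put $\nu_j=\min(|F_j|,2^j)$. Use type $(F_j,\nu_j,2^j)$ with probability $\pi_j=p|\xi_j||F_j|/(2\nu_j)$.
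- With the remaining probability, use type $(D,0,k)$.

This is a probability distribution, because $p/2\le1/2$ and

$$
\sum_j\pi_j\le\frac12\sum_j|\xi_j|\max(p,pM/x_j)\le\frac12.
$$

The chunk $H$ shows that $v\ge p/2$.

*The generator cannot see $H$.* The numbers $\pi_j$ and $\nu_j$ do not depend on $H$. Hence neither does the law of $|g|$, nor any prediction outside $D$. For $s\in H$, the second term of (3) is

$$
\frac p2\Big(w(k)-\sum_{\xi_j<0}\xi_jw(2^j)\Big)=\frac p2\sum_{\xi_j>0}\xi_jw(2^j).
$$

The right side is also its value for $s\in D\setminus H$. Thus the generator's entire input is the same for all $H$.

*The score.* Draw $H$ uniformly and fix the generator's randomness, so that $C$ is fixed. After averaging over $H$, each component of the mixture has type $(D,\nu,m)$. We claim that for this type

$$
\mathbb E\max_{c\in C}R(c,g)\le\frac{2\nu}{\max(Mk,m)}+5n^{-1/8}. \tag{5}
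$$

The variable $Y_c=|c\cap g|$ is a sum of two independent hypergeometric variables. A continuous convex function of a sample sum has no larger expectation without replacement than with replacement [12, Theorem 4]. Therefore $\mathbb E\exp(Y_c)\le\exp(2\mathbb EY_c)$, and Jensen's inequality gives

$$
\mathbb E\max_{c\in C}(Y_c-2\mathbb EY_c)_+\le\ln(|C|+1)\le\sqrt n.
$$

Also,

$$
\mathbb EY_c\le\frac{\nu\min(|c|,Mk)}{Mk}+\frac{2m|c|}{n},
\qquad R(c,g)\le\frac{Y_c}{\max(|c|,m)}.
$$

So the left side of (5) is at most $2\nu/\max(Mk,m)+4m/n+\sqrt n/m$. Since $n^{5/8}\le m\le n^{7/8}$, the claim follows.

Now average (5) over the components. Apart from the error $5n^{-1/8}$, the first component contributes $p/M$ and the last contributes zero. The others contribute at most

$$
\sum_jp|\xi_j|\min(1,M/x_j)\le\frac pM\sum_j|\xi_j|\psi(x_j)\le\frac pM.
$$

The resulting bound survives averaging over the generator's randomness. Some $H$ has score at most the average. ∎

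### B. Proof of Theorem 1

(a) The tilt $h=0$ satisfies (2) with $\ell=L/2$. Here $2^\ell=2/\sqrt v$, so Lemma 1 gives $v^{3/2}/16$.

(b) Take $L=2\ell$, so that $\omega(-L)=\omega(2L)=0$. Choose $j,j+L,j+2L\in I$, and consider the cycle

$$
j\ \to\ j+2L\ \to\ j+L\ \to\ j.
$$

Each step is $2L$ or $-L$. Let $t$ be a vertex at which the scalar $|V_t|$ is smallest, and let $t'$ be its successor. Then $V_t=\beta V_{t'}$ for some $|\beta|\le1$, so (4) holds. Also $2^{t+\ell}\le n^{9/10}\le n/2$.

Lemma 2 gives an instance with $v\ge p/2$ and score at most $2p^{3/2}+5n^{-1/8}$. Since $p^{3/2}\ge n^{-3/40}$, this is at most $3p^{3/2}$ for large $n$. ∎

### C. Proof of Theorem 2

In Lemma 1 we always have $t\in[0,N]$ and $L\in[2,N+2]$. We construct tilts so that every such pair satisfies (2) for one of them.

**Part (b).** Put $\ell=\log(1/(8\kappa))$, which is at least $\frac14\log(1/\kappa)$. Use the tilts $h(z)=-|z-y|/2$ for $y\in2\ell\mathbb Z\cap[0,N+\ell]$. There are at most $N/(2\ell)+2$ of them.

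Some $y$ satisfies $|t-y|\le\ell$. Its tilt has $h(t+\delta)-h(t)\le-|\delta|/2+\ell$ for all $\delta$, which implies (2). Lemma 1 gives $\kappa v$.

**Part (a).** Put $\sigma=1-2\lambda$ and $\ell=\lambda L$. Once (2) holds, Lemma 1 gives $v^{1+\lambda}/(8\cdot4^\lambda)\ge v^{1+\lambda}/16$.

Call the powers of two in $[1,N+2]$ *scales*, and let $T=O(\log\log n)$ be their number. Given $L$, let $\Lambda$ be the scale with $\Lambda\le L<2\Lambda$. Both offsets in (2) have absolute value in $[L,4\Lambda]$. It therefore suffices to find a tilt with

$$
h(t+\delta)\le h(t)-\sigma L/2\qquad\text{whenever }L\le|\delta|\le4\Lambda. \tag{6}
$$

*Case $\sigma>1/48$.* For each scale $\Lambda$, use the triangle waves

$$
h(z)=-\tfrac12\operatorname{dist}(z,\ y+10\Lambda\mathbb Z)
$$

with $\lceil5/\lambda\rceil$ equally spaced phases $y$. One of them has a maximum within $\lambda\Lambda$ of $t$. For $|\delta|\le4\Lambda$, that wave satisfies $h(t+\delta)-h(t)\le-|\delta|/2+\lambda\Lambda$, which gives (6). The number of tilts is $\lceil5/\lambda\rceil T=O(\sigma T/\lambda)$.

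*Case $\sigma\le1/48$.* We build each tilt as a sum of bumps that are flat on most of their support.

Let $q=\lfloor1/(8\sigma)\rfloor\ge6$, and place the scale $2^j$ in *batch* $\lfloor j/q\rfloor$. For batch $i$, divide $\mathbb R$ into consecutively numbered half-open cells of length $2^{iq-1}/q$. The *comb* of the scale $\Lambda=2^j$ is the union of the cells of its batch whose number is $j$ modulo $q$. It has density $1/q$, and its period divides $\Lambda/2$.

For each scale $\Lambda$ and each center $y\in(\Lambda/2)\mathbb Z\cap[0,N+\Lambda]$, define a continuous *bump*. It starts at zero and has

- slope $+\frac12$ on the part of the comb in $[y-3\Lambda/4,\ y-\Lambda/4]$;
- slope $-\frac12$ on the part of the comb in $[y+\Lambda/4,\ y+3\Lambda/4]$;
- slope zero elsewhere.

Thus it equals $\Lambda/(4q)$ within distance $\Lambda/4$ of $y$, and vanishes at distance at least $3\Lambda/4$. Its *active set* is the union of the two parts of the comb above. Its *territory* is $[y-5\Lambda,y+5\Lambda]$.

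Two distinct bumps *conflict* in either of two cases:

1. their batches differ by at most one, and their territories meet;
2. their batches differ by at least two, and the territory of the finer bump meets the active set of the coarser.

Color the bumps greedily from coarse to fine, so that conflicting bumps receive different colors. Consider a bump of scale $\Lambda$ in batch $i$. Its earlier conflicts of the first kind involve at most $2q$ scales, with at most 41 centers each.

For the second kind, fix a batch $i'\ge i+2$. Since $10q<2^q$, our bump's territory is shorter than a cell of that batch. It therefore meets the combs of at most two of the batch's scales. At each such scale $\Lambda'$, a conflicting center lies within $3\Lambda'/4+5\Lambda\le\Lambda'$ of ours, which leaves at most five choices.

Hence at most $82q+10T/q+1$ colors are used. For large $n$ this is $O(\sigma T)$.

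For each color, let $h$ be the sum of its bumps. Their active sets are disjoint, so $h$ is a tilt. Given $t$ and $\Lambda$, take a bump of scale $\Lambda$ centered within $\Lambda/4$ of $t$. On its territory, the other bumps of its color behave as follows.

- Those within one batch of it vanish.
- Those at least two batches coarser are constant.
- Those at least two batches finer have scale at most $2^{-q-1}\Lambda$, and at most one per scale is nonzero at any point. Their sum lies in $[0,\Lambda/(8q)]$.

For $\Lambda\le|\delta|\le4\Lambda$, the point $t+\delta$ lies in the territory, and the chosen bump vanishes there. Therefore

$$
h(t)-h(t+\delta)\ge\frac{\Lambda}{4q}-\frac{\Lambda}{8q}\ge\sigma\Lambda\ge\frac{\sigma L}{2},
$$

which is (6). In both cases the number of tilts is $O(\sigma T/\lambda)=O((1/\lambda-2)\log\log n)$. ∎

### D. Proof of Theorem 3 and Corollary 1

Fix a $(\kappa,\lambda)$-accurate generator. Put $\sigma=1-2\lambda$ and $\gamma=\log(1/\kappa)+5$. For $0<L\le N/20$, we use the parameter $\ell=\lfloor\lambda L+\gamma\rfloor$.

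**Step 1: separating vectors.** For every $t\in I$ we have $2^{t+\ell}\le2^\gamma n^{9/10}\le n/2$. Moreover, $2p/M\le\kappa p^{1+\lambda}/8$ and $p^{1+\lambda}\ge n^{-3/40}$. For large $n$, uniformly in $L$, it follows that

$$
2p/M+5n^{-1/8}\le\kappa p^{1+\lambda}/4<\kappa(p/2)^{1+\lambda}.
$$

By Lemma 2, accuracy rules out every representation (4). So $V_t$ lies outside the convex hull of the vectors $\pm2^{-\omega(j-t)}V_j$. Separation and normalization give a vector $u_{t,L}$ with

$$
u_{t,L}\cdot V_t=1,\qquad |u_{t,L}\cdot V_j|\le2^{\omega(j-t)}\quad(j\in I). \tag{7}
$$

**Step 2: independent directions.** Let $t_1<\dots<t_r$ be points of $I$ with spacing $\Delta=4\ell+6$ and with $t_r-t_1\le L$. Write $u_i=u_{t_i,L}$.

By (1), $\omega(\delta)\le2\ell-|\delta|/2$ for $|\delta|\le L$. The matrix $(u_i\cdot V_{t_j})$ therefore has unit diagonal, and its other entries are at most $8^{-|i-j|}$ in absolute value. Its off-diagonal part has absolute row and column sums at most $2/7$, and hence operator norm at most $2/7$. For $x\in\mathbb R^r$ and $u=\sum_ix_iu_i$, we obtain

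$$
\sum_{j=1}^r(u\cdot V_{t_j})^2\ge\tfrac14\|x\|^2. \tag{8}
$$

In particular, the $u_i$ are linearly independent, and $d\ge r$.

If $\lambda=0$, take $L=N/20$. Then $\Delta\le11\log(1/\kappa)$, and we can choose $r\ge(L-1)/\Delta$. This proves the second bound of the theorem. From now on, assume $\lambda>0$.

**Step 3: a potential.** We may assume that the $V_j$ span $\mathbb R^d$. Otherwise, pass to their span and project the vectors in (7) onto it, which only decreases $d$. For real $z$, define the positive definite matrix

$$
A(z)=\sum_{j\in I}4^{-|z-j|}V_jV_j^{\mathsf T}.
$$

For $a<b$, put

$$
\Phi(a,b)=\log\det(A(a)+A(b))-\tfrac12\log\det A(a)-\tfrac12\log\det A(b).
$$

Since $A(z)\preceq4^{|z-z'|}A(z')$ for all $z,z'$,

$$
0\le\Phi(a,b)\le d\,(2(b-a)+1). \tag{9}
$$

For positive definite $Y$ and $Z$, the ratio $\det(Y+Z)/\det Y$ equals $\det(\mathrm{Id}+Z^{1/2}Y^{-1}Z^{1/2})$, and so is nonincreasing in $Y$. Hence, for positive definite $X$,

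$$
\det(X+Y)\det(Y+Z)\ge\det(Y)\det(X+Y+Z).
$$

Apply this to $A(a),A(z),A(b)$, and write $Q=A(a)+A(b)$. We get

$$
\Phi(a,z)+\Phi(z,b)-\Phi(a,b)\ge\log\det\big(\mathrm{Id}+Q^{-1}A(z)\big). \tag{10}
$$

**Step 4: every split increases the potential.** Let $[a,b]\subseteq[5N/8,7N/8]$ have length between $\sqrt N$ and $N/10$. Set

$$
L=\frac{b-a}{2+2\lambda},\qquad z=a+L,\qquad W=\frac{\sigma L}{8}.
$$

Then $\sqrt N/3\le L\le N/20$. Let $t_1,\dots,t_r$ be the terms of $\lceil z\rceil,\lceil z\rceil+\Delta,\dots$ that lie in $[z,z+W]$. For large $n$ we have $W\ge6$ and $\Delta\le5\lambda L$. Consequently,

$$
r\ge\max\Big\{1,\frac{W-1}{\Delta}\Big\}\ge\max\Big\{1,\frac{\sigma}{48\lambda}\Big\}\ge\frac1{50\lambda}. \tag{11}
$$

The point $t_i-L$ is within $W$ of $a$, and $t_i+L+2\ell$ is within $W+2\gamma$ of $b$. By (1) and (7), for each $y\in\{a,b\}$ and all $j\in I$,

$$
(u_i\cdot V_j)^2\le2^{-\sigma L+W+4\gamma+|j-y|}.
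$$

As $\sum_{j\in\mathbb Z}2^{-|j-y|}\le3$, this gives $u_i^{\mathsf T}Qu_i\le6\cdot2^{-\sigma L+W+4\gamma}$. For $u=\sum_ix_iu_i$, Cauchy–Schwarz and (8) now yield

$$
u^{\mathsf T}Qu\le6r\,2^{-\sigma L+W+4\gamma}\|x\|^2,
\qquad
u^{\mathsf T}A(z)u\ge\tfrac14\,4^{-W}\|x\|^2.
$$

Thus, for all nonzero $u$ in an $r$-dimensional subspace,

$$
\frac{u^{\mathsf T}A(z)u}{u^{\mathsf T}Qu}\ge\frac{2^{5\sigma L/8-4\gamma}}{24r}\ge2^{\sigma L/2}.
$$

The last inequality holds for large $n$, because $r\le L$ and $L\ge\sqrt N/3$.

By the min–max principle, at least $r$ eigenvalues of $Q^{-1}A(z)$ are at least $2^{\sigma L/2}$. All its eigenvalues are positive. From (10) and (11),

$$
\Phi(a,z)+\Phi(z,b)-\Phi(a,b)\ge\frac{r\sigma L}{2}\ge\frac{\sigma}{300\lambda}(b-a). \tag{12}
$$

**Step 5: summing over scales.** Start with an interval of length $N/10$ in $[5N/8,7N/8]$. In each round, split every current interval at its point $z$ from Step 4. Each part keeps at least a third of its parent's length. We can therefore perform $J=\lfloor\log_3(\sqrt N/10)\rfloor$ rounds with all lengths at least $\sqrt N$.

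The sum of $\Phi$ over the current intervals starts nonnegative. By (12), each round increases it by at least $\frac{\sigma}{300\lambda}\cdot\frac N{10}$. By (9), it ends at most $3d\cdot\frac N{10}$. Hence

$$
d\ge\frac{\sigma J}{900\lambda}=\Omega\big((1/\lambda-2)\log\log n\big),
$$

which proves Theorem 3. ∎

For Corollary 1, note that with our tilts Algorithm 1 outputs at most $dn\le2^{\sqrt n}$ chunks when $n$ is large. It is therefore a generator, and Theorems 1(a), 2 and 3 give the three cases.

The Dice score lies between $R$ and $2R$. A generator that is $(\kappa,\lambda)$-accurate for Dice is thus $(\kappa/2,\lambda)$-accurate for IoU. Conversely, for $\lambda\le1/2$, one that is $(3\kappa,\lambda)$-accurate for IoU is $(\kappa,\lambda)$-accurate for Dice. The case $\lambda>1/2$ follows from $\lambda=1/2$. ∎
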